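\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Entropy sets the limit: Hebbian storage of sparse representations with unequal popularities and categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kropff and Treves proposed a Hebbian rule for memories that are correlated because some neurons are more \emph{popular} than others. Their mean field estimate of its capacity treats neurons as independent, and it deteriorates when popularity is broadly distributed. We determine rigorously what can be achieved, for binary neurons updated in parallel in the thermodynamic limit. Popularities may have any distribution. Memories may also fall into finitely many categories, so that neurons are independent only within a category, provided that the categories can be read out linearly and give each neuron comparable variances. We show that the optimal number of memories per connection is of order $1/H$, where $H$ is the Shannon entropy per neuron, and that it is asymptotic to $1/(2H)$ in the limit of sparse activity and small tolerated error. The upper bound holds for all synaptic weights. It is attained, with a basin of attraction around every memory, by a normalized Hebbian rule with low rank feedback, when each neuron receives a number of connections adapted to its entropy. For a single category we also find the sharp sparse limit capacity at small error when all neurons have the same connectivity. It is of order $1/(a\ln(1/a))$ at mean activity $a$, for exponential and power law popularity alike.
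\end{abstract}

\section{Introduction}

An autoassociative network stores patterns of activity in its recurrent synapses and recovers them from imperfect cues \cite{Hopfield}. For uncorrelated patterns with mean activity $a\ll1$, mean field theory gives a Hebbian network a capacity of $1/(2a\ln(1/a))$ patterns per connection \cite{TF,BDS}, which agrees with Gardner's value for optimal weights \cite{Gardner}. Concepts, however, are not represented by uncorrelated patterns. Some features are much more common than others, and features occur together because concepts belong to categories.

Kropff and Treves \cite{KT} addressed the first kind of structure. With $a_j$ the popularity of neuron $j$, that is, the frequency with which it is active, they studied the rule
\begin{equation}
J_{ij}=\frac{c_{ij}}{Ca}\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-a_j).\label{eq:KT}
\end{equation}
For narrowly distributed popularity they estimated the capacity as $\alpha_c\propto1/[S_f\ln(S_F/aS_f)]$, where $S_f$ and $S_F$ are the averages of $a_j(1-a_j)$ over the active neurons of the retrieved pattern and over all neurons. For typical patterns their estimate drops to order $1/(a\ln^2(1/a))$ with exponential popularity, and to order at most $1$ with a power law. The calculation relies on a Gaussian approximation, on the neglect of feedback loops and on the independence of different neurons.

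Several other studies come close to our subject. Kropff \cite{Kropff} included the loops in the mean field equations, and showed numerically that dividing the weights by $a_j(1-a_j)$ greatly improves performance. We adopt this factor. Related normalizations appear in Minai's covariance rule \cite{Minai} and in Knoblauch's analysis of one step Bayesian retrieval \cite{Knoblauch}. Zhang and Tavoni \cite{ZT} extended Gardner's calculation to unequal coding levels and connectivities, and found that the two should be matched. The subtraction of category means goes back to the models of hierarchical memory \cite{PV,Gutfreund,Perez}. These analyses use the methods of statistical physics or signal-to-noise approximations. Rigorous results are available for the Hopfield model \cite{Newman,KP}, for some correlated variants of it \cite{Loewe}, for the perceptron with unbiased patterns \cite{ST}, and for the stability of homogeneous, extremely sparse patterns \cite{LV}. Recent work of Stojnic \cite{Stojnic} on correlated patterns concerns the recovery of an archetype from its examples, whereas we need to recover each example.

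Here we prove that the connectivity needed to store $p$ patterns is governed by their Shannon entropy $H$ per neuron. It is always of order $pH$, and it is asymptotic to $2pH$ for sparse patterns and small errors. This holds for any popularity distribution and for finitely many categories that satisfy conditions (A) and (B) below, when connections can be distributed unequally among neurons. We give an explicit rule that attains this value for all patterns and all times, and we show that no weights do better. We then treat the setting of \cite{KT}, with one category and uniform connectivity. There we obtain the sharp constant for sparse patterns and small errors, and exceed the exponential and power law estimates by factors of order $\ln(1/a)$ and at least $1/(a\ln(1/a))$, respectively.

\subsection{Attractor networks}

The network has $N$ neurons with states $\sigma_i\in\{0,1\}$. A synapse from $j$ to $i\neq i'$ is described by a variable $c_{ij}\in\{0,1\}$, with $c_{ii}=0$. For $j\ne i$ these variables are independent of each other and of the patterns, and $c_{ij}=1$ with probability $C_i/N$. We write $\av{\cdot}$ for the average over neurons, with a subscript when the index is ambiguous. The mean connectivity is $C=\av{C_i}$ and the load is $\alpha=p/C$. Given weights $J_{ij}$, which vanish unless $c_{ij}=1$, and thresholds $U_i$, all neurons are updated at once by the map $T$:
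\begin{equation}
h_i(\sigma)=\sum_jJ_{ij}\sigma_j,\qquad (T\sigma)_i=\mathbf 1\{h_i(\sigma)>U_i\}.
\end{equation}

\subsection{The model}

The patterns $\xi^1,\dots,\xi^p$ are divided into $K$ categories. Category $k$ contains $\pi_kp$ of them, and $k(\mu)$ is the category of pattern $\mu$. The variables $\xi_i^\mu\in\{0,1\}$ are independent, with means $a_i^{k(\mu)}$. We put
\[
Y_i^\mu=\xi_i^\mu-a_i^{k(\mu)},\qquad v_i^k=a_i^k(1-a_i^k).
\]
With $\mathcal H(x)=-x\ln x-(1-x)\ln(1-x)$, define
\begin{equation}
v_i=\sum_k\pi_kv_i^k,\qquad H_i=\sum_k\pi_k\mathcal H(a_i^k),\qquad S=\av{v_i},\qquad H=\av{H_i}.
\end{equation}
A category label carries at most $\ln K$ nats, so $H$ is the entropy per neuron of a whole pattern. It can be much smaller than the entropy of a neuron observed alone. For $K=1$, $S$ is the quantity $S_F$ of \cite{KT}. One always has $S\le H$, and we call $S/H\to0$ the \emph{sparse limit}.

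We make two assumptions on the categories, with a constant $\kappa\ge1$.
\begin{itemize}
\item[(A)] For all $i,k,l$, we have $\pi_k\ge1/\kappa$ and $v_i^k\le\kappa v_i^l$. In particular $K\le\kappa$.
\item[(B)] There are numbers $r_0^l,r_1^l,\dots,r_N^l$ such that, for all $k,l$ and all $1\le j\le N$,
\[
r_0^l+\av{r_i^la_i^k}=\mathbf 1_{k=l},\qquad (1+D)\sum_l|r_j^l|\le\frac{\kappa}{v_j},\qquad\text{where } D^2=\max_{k,l}\av{\frac{(a_i^k-a_i^l)^2}{v_i}}.
\]
\end{itemize}
Condition (B) says that the category can be read out linearly. Neither condition restricts how much popularity varies from one neuron to another. The following are examples, the last two with (A) assumed.
\begin{enumerate}
\item \emph{One category with arbitrary popularities.} Take $\kappa=1$, $r_0=1$ and $r_j=0$.
\item \emph{Categories with different popularity profiles.} Let all $a_j^k\le1/2$, and let the eigenvalues of $G_{kl}=\langle a_j^ka_j^l/v_j^2\rangle$ be bounded below. Take $r_0=0$ and $r_j=G^{-1}(a_j^k)_k/v_j^2$.
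\item \emph{Noisy copies of prototypes.} Let $a_j^k=\frac12+(\frac12-x)\chi_j^k$, with $\chi_j^k=\pm1$ and $x\le1/4$, and let the eigenvalues of $G_{kl}=\langle\chi_j^k\chi_j^l\rangle$ be bounded below. Take $r_j=G^{-1}(\chi_j^k)_k/(\frac12-x)$ and $r_0=-\av{r_j}/2$. Here $H=\mathcal H(x)$.
\end{enumerate}
In each example $\kappa$ can be kept fixed in the sparse limit.

The thermodynamic limit is taken first. We let $N\to\infty$ with $\kappa$ fixed and with
\[
\zeta\le a_i^k\le1-\zeta,\qquad \zeta\le p/N\le1/\zeta,\qquad \zeta\le C_i/N\le1
\]
for some fixed $\zeta>0$. This cutoff may be arbitrarily small, and the constants in the theorems do not depend on it. Full connectivity is allowed. `With high probability' means with probability tending to $1$ as $N\to\infty$.

\subsection{Retrieval errors in the model}

A silent network is close to every sparse pattern, so errors have to be measured relative to the activity. We set
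\begin{equation}
b_i=1+\frac{v_i}{S}+\frac{H_i}{H},\qquad w_i=\frac{b_i}{v_i},\qquad \|e\|=\av{w_i|e_i|}.
\end{equation}
Note that $\av{b_i}=3$. The norm of a set of neurons is the norm of its indicator. Since $w_i\ge1/S$, the bound $\|\sigma-\xi^\mu\|\le\epsilon$ implies that at most $\epsilon SN\le\epsilon aN$ neurons are wrong, where $a$ is the mean activity. For uncorrelated patterns the norm is $3/(NS)$ times the Hamming distance.

\section{Results}

\subsection{A rule for unequal popularities and categories}

The rule in Eq.~\ref{eq:KT} already fails with two categories. Put $\Delta_j=a_j^1-a_j^2$ and suppose that $\langle\Delta_j^2\rangle$ is bounded below. By the law of large numbers, the field produced by a pattern of category $k$ is
\[
h_i=\frac pa\Big(\pi_1\pi_2\,\Delta_i\langle\Delta_ja_j^k\rangle+o(1)\Big).
\]
The two averages $\langle\Delta_ja_j^k\rangle$ differ by $\langle\Delta_j^2\rangle$. In at least one category, then, a positive fraction of the neurons receive fields of order $p$ whose signs do not depend on the pattern. No bounded threshold can compensate for them.

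We use instead
\begin{equation}
W_{ij}=\frac{c_{ij}\,u_{ij}}{C_i}\sum_{\mu=1}^p\frac{Y_i^\mu Y_j^\mu}{\sqrt{q_i^{k(\mu)}}},\label{eq:W}
\end{equation}
with gains $u$ and $q$ that depend only on the statistics of the patterns. Fix $\delta\in(0,1/2]$ and put $\gamma=\delta/30$. For each neuron choose a probability vector $d_i=(d_i^k)_k$ such that
\begin{equation}
\pi_kv_i^k/v_i\le(1+\gamma)d_i^k.\label{eq:shares}
\end{equation}
The left side is a probability vector with entries at least $\kappa^{-2}$. We can therefore take all the $d_i$ from a finite set that depends only on $\kappa$ and $\delta$, and we do so. The gains are a positive solution of
\begin{equation}
\frac1{u_{ij}}=\sum_k\frac{d_i^k}{q_i^k}\,v_j^k,\qquad q_i^k=\av{u_{ij}v_j^k}_j,\qquad \sum_k\frac{d_i^k}{q_i^k}=1.\label{eq:gains}
\end{equation}
A solution exists (see \emph{Methods}), and neurons with the same $d_i$ use the same one. Since $1/u_{ij}$ is a convex combination of the $v_j^k$,
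\begin{equation}
u_{ij}\le\kappa/v_j,\qquad 1/\kappa\le q_i^k\le\kappa.\label{eq:gainbounds}
\end{equation}

Thresholds are placed close to the less likely state. If $a_i^k\le1/2$, we call $1$ the \emph{rare} state of neuron $i$ in category $k$ and set $t_i^k=1-2\gamma$. Otherwise $0$ is the rare state and $t_i^k=2\gamma$. The other state is called \emph{common}. Writing $a^l$ for the vector $(a_j^l)_j$, put
\[
O_i^l=\big(W(a^l-a^1)\big)_i,\qquad \Theta_i^l=O_i^l+\sqrt{q_i^l}\,(t_i^l-a_i^l).
\]
The weights and thresholds of the network are
\begin{equation}
J_{ij}=W_{ij}-\frac{c_{ij}}{C_i}\sum_l\Theta_i^lr_j^l,\qquad U_i=(Wa^1)_i+\sum_l\Theta_i^lr_0^l.\label{eq:rule}
\end{equation}
The second term of $J$ is a feedback of rank at most $K$, carried by the existing synapses. It gives each category its own effective threshold. For a single category it vanishes, and
\[
J_{ij}=\frac{c_{ij}}{C_i}\sum_\mu\frac{(\xi_i^\mu-a_i)(\xi_j^\mu-a_j)}{a_j(1-a_j)},\qquad U_i=\sum_jJ_{ij}a_j+t_i-a_i .
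\]

\subsection{Retrieval with interference}

Fix the graph and a vector $z$. The contributions of different patterns to $(Wz)_i$ are independent and centered. By Eqs.~\ref{eq:shares} and \ref{eq:gains}, the total contribution of any set of patterns has variance at most
\begin{equation}
\frac{p}{C_i^2}\sum_jc_{ij}u_{ij}^2z_j^2\sum_l\frac{\pi_lv_i^lv_j^l}{q_i^l}\le\frac{\Sigma_i}{C_i}\sum_jc_{ij}u_{ij}z_j^2,\qquad \Sigma_i\equiv(1+\gamma)\frac{pv_i}{C_i}.\label{eq:variance}
\end{equation}
Now take $z=Y^\mu$, with $k(\mu)=k$. With high probability, $C_i^{-1}\sum_jc_{ij}u_{ij}z_j^2=q_i^k+o(1)$ for all $i$ and $\mu$. Separating pattern $\mu$ from the others gives
\begin{equation}
(WY^\mu)_i=\sqrt{q_i^k}\,\big(Y_i^\mu+n_i^\mu\big)+o(1),\qquad \mathrm{Var}\,(n_i^\mu\mid\xi^\mu,\text{graph})\le\Sigma_i+o(1).\label{eq:snr}
\end{equation}
The bound on the noise is the same in all categories, and it does not depend on the popularities of the inputs. This is the purpose of the gains.

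Intuitively, a neuron leaves its common state by mistake with probability about $e^{-1/(2\Sigma_i)}$. This should be small compared with $v_i$, which suggests $C_i\simeq2pv_i\ln(1/v_i)\simeq2pH_i$. The argument covers only one update, because later states depend on all the stored patterns. The following theorem, proved in \emph{Methods}, covers the whole dynamics.

\begin{theorem}\label{th:store}
Assume (A) and (B), and let $0<\delta\le1/2$. There is $\rho_0=\rho_0(\kappa,\delta)\in(0,1)$ with the following property. Fix $0<\epsilon\le\rho_0/2$, put $\Lambda=3\gamma^{-2}\ln(200\kappa^2/\epsilon)$, and suppose that
\begin{equation}
C_i\ge p\,\big(2H_i+\delta Hb_i+\Lambda v_i\big)\qquad\text{for all }i.\label{eq:demand}
\end{equation}
Then, with high probability, the network of Eq.~\ref{eq:rule} satisfies
\[
\|T\sigma-\xi^\mu\|\le\delta\|\sigma-\xi^\mu\|+\epsilon
\]
for every pattern $\mu$ and every state $\sigma$ with $\|\sigma-\xi^\mu\|\le\rho_0$. In particular, $\|T^n\sigma-\xi^\mu\|\le\delta^n\|\sigma-\xi^\mu\|+2\epsilon$ for all $n$.
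\end{theorem}

The cue may be chosen with full knowledge of the network, and the radius of the basin does not depend on $\epsilon$.

\subsection{The storage capacity}

\subsubsection{A bound for arbitrary weights}

Consider now any weights and thresholds, however they were computed from the patterns. Define the relative error $\epsilon_i$ of neuron $i$ by
\[
\#\{\mu:(T\xi^\mu)_i\neq\xi_i^\mu\}=\epsilon_i\,pv_i.
\]

\begin{theorem}\label{th:limit}
Assume (A), and let $0<\delta\le1/2$. There is $\Lambda'=\Lambda'(\kappa,\delta)$ such that, with high probability, all but $o(N)$ neurons have the following property. For every choice of weights and thresholds,
\begin{align}
C_i&\ge p\,\big[(2-\delta-2\epsilon_i)H_i-\Lambda'v_i\big],\label{eq:lowa}\\
\Lambda'C_i&\ge(1-2\epsilon_i)\,pv_i.\label{eq:lowb}
\end{align}
\end{theorem}

\subsubsection{The capacity is inverse to the Shannon entropy}

Suppose that $H$ and $S$ converge as $N\to\infty$, and use the same letters for their limits. Call a load \emph{attainable with tolerance $\epsilon$} if, for some ratio $p/N$, some connectivities $C_i$ with mean $C$, and some rule for the weights and thresholds, with high probability $\|T^n\xi^\mu-\xi^\mu\|\le\epsilon$ for all $\mu$ and $n$. Let $\alpha_c$ be the supremum of the attainable loads.

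\begin{corollary}\label{cor}
Assume (A) and (B), and let $0<\epsilon\le1/4$ and $0<\delta\le1/2$. For a constant $\Lambda_1=\Lambda_1(\kappa,\delta,\epsilon)$,
\[
(2-\delta-2\epsilon)H-\Lambda_1S\le\frac1{\alpha_c}\le(2+\delta)H+\Lambda_1S.
\]
Moreover, $\alpha_cH$ lies between two positive constants that depend only on $\kappa$ and $\epsilon$. If $S/H\to0$ with $\kappa$ fixed, and then $\epsilon\to0$,
\begin{equation}
\alpha_c\sim\frac1{2H}.\label{eq:main}
\end{equation}
\end{corollary}

\begin{proof}
The right side of Eq.~\ref{eq:demand} has average $p[(2+3\delta)H+\Lambda S]$, and it is at most $N$ if $p/N$ is small. Theorem~\ref{th:store}, applied with $\delta/3$ and $\min(\epsilon,\rho_0)/2$, gives the upper bound on $1/\alpha_c$. As $S\le H$, it also bounds $\alpha_cH$ from below.

At an attainable load, $\av{b_i\epsilon_i}=p^{-1}\sum_\mu\|T\xi^\mu-\xi^\mu\|\le\epsilon$. Hence $\av{\epsilon_iH_i}\le\epsilon H$ and $\av{\epsilon_iv_i}\le\epsilon S$. Averaging Eq.~\ref{eq:lowa} gives the lower bound on $1/\alpha_c$, and averaging Eq.~\ref{eq:lowb} gives $S\le2\Lambda'/\alpha_c$. With $\delta=1/2$ the two combine to $H\le(1+2\Lambda'^2)/\alpha_c$. Eq.~\ref{eq:main} follows because $\delta$ is arbitrary.
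\end{proof}

Eq.~\ref{eq:main} amounts to $1/(2\ln2)\simeq0.72$ bits per synapse. By concavity $H\le\mathcal H(a)$, and $S\le a$. Thus, as $a\to0$, every distribution of patterns in the model has $\alpha_c\ge(1-o(1))/(2a\ln(1/a))$. To leading order, these correlations never reduce the capacity.

\subsubsection{Broad popularity distributions with uniform connectivity}

We return to the architecture of \cite{KT}, where $K=1$ and $C_i=C$. Let $\phi\ge0$ be any random variable with mean $1$. Suppose that all $a_i\in[a^2,1/2]$, and that their empirical distribution converges to the law of $a\phi$ clipped to this interval. For $0<\epsilon<1$, define $t$ and $\alpha^*$ by
\begin{equation}
\E(\phi-t)_+=\epsilon,\qquad \alpha^*=\frac1{2\,t\,a\ln(1/a)}.
\end{equation}
The most popular neurons now have too few connections to learn all their patterns. We let them learn a random part: each active entry $\xi_i^\mu=1$ is kept independently with probability $\min(1,ta/a_i)$. The resulting \emph{thinned} patterns have popularities $\min(a_i,ta)$.

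\begin{theorem}\label{th:uniform}
For $0<\delta\le1/2$ there is $\epsilon_0(\delta)>0$ such that, if $\epsilon\le\epsilon_0$ and $a\le a_0(\phi,\delta,\epsilon)$, the following hold with high probability.
\begin{itemize}
\item[(i)] If $\alpha\le(1-\delta)\alpha^*$, store the thinned patterns by Eq.~\ref{eq:rule}, with parameter $\delta/20$. Then for every original pattern $\xi^\mu$ and all $n$, the state $T^n\xi^\mu$ differs from $\xi^\mu$ in at most $(1+\delta)\epsilon aN$ neurons.
\item[(ii)] If $\alpha\ge(1+\delta)\alpha^*$, then for all weights and thresholds $T\xi^\mu$ differs from $\xi^\mu$ in more than $\epsilon aN$ neurons on average over $\mu$.
\end{itemize}
\end{theorem}

For exponential popularity, $t=\ln(1/\epsilon)$. For a Pareto density proportional to $\phi^{-g}$ with $g>2$, and small $\epsilon$,
\[
t=\frac{g-2}{g-1}\,\big[(g-1)\epsilon\big]^{-1/(g-2)}.
\]
The tail of the distribution therefore determines the cost of accuracy, but it has no effect on the scaling with $a$.

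\section{Discussion}

The quantity that limits the storage of these representations is their Shannon entropy. The quadratic entropy $S$, which is central in \cite{KT}, enters our bounds as a correction. The upper bound also proves, for this class of patterns and networks, the limit of a fraction of a bit per synapse in the sparse regime, which is described in \cite{KT} as lacking a full proof.

Our results bear on the proposal that informative memories are necessarily the first to be lost after damage. Deleting synapses at random multiplies all the $C_i$ by a common factor. The gains do not depend on the graph, so the surviving weights $W_{ij}$ remain correct up to that factor. If the thresholds and the feedback term are readjusted, every memory of every category is retrieved for as long as Eq.~\ref{eq:demand} holds. With connectivities proportional to its right side, in the sparse limit and for small $\delta$ and $\epsilon$, this is almost until the point where no weights could hold the set. An earlier, selective loss of the informative categories is thus not forced by the correlations themselves.

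The theory has several limits. Popularities and category labels are assumed known, and the feedback term is computed rather than learned by a Hebbian mechanism. Condition (A) excludes neurons that are silent in one category and variable in another. Trajectories are shown to stay near a pattern, but they need not reach a fixed point, and the guaranteed basins are small. The upper bound concerns networks that preserve a pattern from the first update on. Finally, $S/H$ typically decreases only like $1/\ln(1/a)$ and our constants are large, so Eq.~\ref{eq:main} should not be read as a numerical prediction at moderate sparseness.

\section{Methods}

Throughout, $c$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ may depend on $\kappa,\zeta,\delta$. Terms $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed, unless stated otherwise. We write $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

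\subsection{Standard tools and elementary bounds}

We use Hoeffding's inequality, Lindeberg's replacement argument and the following results.
\begin{itemize}
\item[(T1)] Let $X$ be an $n\times m$ matrix with $n,m=O(N)$ and with independent, centered, uniformly bounded entries. Then $\|X\|_\op=O(\sqrt N)$ with high probability and in $L^4$ \cite[Section 4.4]{Vershynin}. If all variances equal $1$, then $\|X\|_\op\le\sqrt n+\sqrt m+o(\sqrt N)$ with high probability \cite[Chapter 5]{BS}, \cite[Section 4]{LHY}.
\item[(T2)] Let $f$ be a function of independent bits, and let $V$ be the sum, over the bits, of the squared change of $f$ when that bit is flipped. Then $\E(f-\E f)^4\le c\,\E V^2$ \cite{BBLM}.
\item[(T3)] Let $\hat P$ be the empirical measure of $m$ independent samples from a law $P$ on a Euclidean space of dimension less than $d$. With probability at least $1-e^{-d}$, every halfspace satisfies $|\hat P-P|\le c\sqrt{d/m}$ and, if $d\le m$, also $P\le2\hat P+c(d/m)\ln(em/d)$ \cite[Sections 3 and 5]{BBL}.
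\item[(T4)] (Berry--Esseen.) A sum of independent centered variables, each bounded by $\tau$ and with total variance $1$, has a distribution function within $\tau$ of the standard Gaussian one \cite{Petrov}.
\item[(T5)] (Kolmogorov--Rogozin.) Let $x_1,\dots,x_L$ be independent bits with means in $[\zeta,1-\zeta]$, and let $|J_j|\ge1$. Then $\sum_jJ_jx_j$ falls in any given interval of length $R\ge1$ with probability at most $cR/\sqrt{\zeta L}$ \cite{Petrov}.
\end{itemize}

By (T1), with high probability $\|Y\|_\op=O(\sqrt N)$ and
\begin{equation}
\big\|(c_{ij}/C_i-1/N)_{ij}\big\|_\op=O(N^{-1/2}).\label{eq:graph}
\end{equation}
Let each $F_{ij}=O(1)$ be deterministic or a function of $\xi_j^\mu$. By Hoeffding's inequality, with high probability
\begin{equation}
\frac1{C_i}\sum_jc_{ij}F_{ij}=\av{\E F_{ij}}_j+o(1),\label{eq:sample}
\end{equation}
simultaneously for polynomially many such sums. This was used in Eq.~\ref{eq:snr}.

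For $v=x(1-x)$ we have $\mathcal H(x)-v\ln\frac1v=x^2\ln\frac1x+(1-x)^2\ln\frac1{1-x}\in[0,2v]$. With $v\le1/4$, (A) and concavity, this gives
\begin{equation}
\max\Big\{1,\ln\frac1{\kappa v_i}\Big\}\le\frac{H_i}{v_i}\le\ln\frac1{v_i}+2.\label{eq:entropy}
\end{equation}
By concavity again, $H^2\le S^2(\ln(1/S)+2)^2\le3S$. Since $H,H_i\le\ln2$ and $v_i\le1/4$, it follows that
\begin{equation}
H^2b_i\le2.\label{eq:b}
\end{equation}

Eq.~\ref{eq:gains} is a matrix scaling problem of Sinkhorn's type \cite{Sinkhorn}. To solve it, consider
\[
\Big\langle\ln\sum_kx_kv_j^k\Big\rangle_j-\sum_kd_i^k\ln x_k,\qquad x\in(0,\infty)^K.
\]
This function is invariant under rescaling of $x$, and it tends to infinity at the boundary of the simplex $\sum_kx_k=1$. It therefore has a minimum in the simplex at which its gradient vanishes. At that point $q_i^k=d_i^k/x_k$ and $u_{ij}=1/\sum_kx_kv_j^k$ satisfy Eq.~\ref{eq:gains}.

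\subsection{The noise at a stored pattern}

\begin{lemma}\label{lem:noise}
Let $B^1,\dots,B^K$ be deterministic $N\times N$ matrices with zero diagonal and entries $O(1/N)$. Let $n_i=\sum_\nu Y_i^\nu(B^{k(\nu)}Y^\nu)_i$, where $\nu$ ranges over a given set of patterns. Suppose that $\mathrm{Var}\,n_i\le\Sigma_i+o(1)$ uniformly in $i$, and let $\tau_i\in[\gamma,1]$. For every fixed $\beta>0$, with probability $1-O_\beta(N^{-2})$,
\[
\big\|\{i:|n_i|>\tau_i\}\big\|\le2\av{w_i\,e^{-\tau_i^2/(2\Sigma_i)}}+\beta.
\]
\end{lemma}

\begin{proof}
For a small $\beta'>0$, choose functions $\varphi_i$ with three uniformly bounded derivatives such that $\mathbf 1\{|x|>\tau_i\}\le\varphi_i(x)\le\mathbf 1\{|x|>\tau_i-\beta'\}$. Put $f=\av{w_i\varphi_i(n_i)}$. The summands of $n_i$ are independent and centered, with fourth moments $O(N^{-2})$. Replacing them by Gaussians changes $\E\varphi_i(n_i)$ by $o(1)$. The $\Sigma_i$ are bounded below, so for small $\beta'$ and large $N$ we have $\E f\le2\langle w_ie^{-\tau_i^2/(2\Sigma_i)}\rangle+\beta/2$.

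Flip the bit $\xi_j^\nu$, where $k(\nu)=k$. Then $n_j$ changes by $\pm(B^kY^\nu)_j$, and every other $n_i$ changes by $\pm B_{ij}^kY_i^\nu$, with a common sign. By Taylor's formula, the change in $f$ is at most
\[
O(N^{-1})\,\big|(B^kY^\nu)_j\big|+\frac1N\Big|\sum_iw_i\varphi_i'(n_i)B_{ij}^kY_i^\nu\Big|+O_\beta(N^{-2}).
\]
Each of the two absolute values is the scalar product of $Y^\nu$ with a vector of length $O_\beta(N^{-1/2})$ that depends on $\nu$ only through $k$. The sum of its squares over $\nu$ is therefore $O_\beta(\|Y\|_\op^2/N)$. Summing over $j$ as well gives $V=O_\beta(N^{-2}(\|Y\|_\op^2+1))$. By (T1) and (T2), $\E(f-\E f)^4=O_\beta(N^{-2})$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{The noise produced by errors}

We next bound the field produced by an arbitrary small set of wrong neurons. A direct exponential bound would have constants that depend on the rarest neuron. To avoid this we compare most patterns with Gaussian ones, and treat separately the few that make a large contribution.

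\begin{lemma}\label{lem:errors}
Assume Eq.~\ref{eq:demand} and fix $0<\rho\le1/(64\kappa^5)$. With high probability, all $e,s\in\{-1,0,1\}^N$ with $\|e\|,\|s\|\le\rho$ satisfy
\[
\av{w_is_i(We)_i}\le c\,\kappa^5\delta^{-1}\rho^{3/2}\ln(1/\rho).
\]
\end{lemma}

\begin{proof}
Write $\sum_iw_is_i(We)_i=\sum_\nu Z_\nu$, where $Z_\nu$ is the contribution of pattern $\nu$. For $M>0$,
\begin{equation}
\sum_\nu Z_\nu\le\sum_\nu\min(Z_\nu,M)+\sum_{\nu:\,Z_\nu>M}Z_\nu.\label{eq:split}
\end{equation}
In Steps 2 and 3 we condition on a graph that satisfies Eq.~\ref{eq:graph}.

\emph{Step 1: the number of vectors.} Put $L=\ln(2\kappa/\rho)$. Since $Hw_i\ge H_i/v_i$, Eq.~\ref{eq:entropy} gives $\exp(-(1+L)Hw_i)\le\kappa v_i\exp(-L)=\rho v_i/2$. The number of vectors in $\{-1,0,1\}^N$ with norm at most $\rho$ is therefore at most
\begin{equation}
\exp\big((1+L)H\rho N\big)\prod_i(1+\rho v_i)\le\exp\big((2+L)H\rho N\big).\label{eq:count}
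\end{equation}

\emph{Step 2: the truncated sum.} Fix $e$, $s$ and $\nu$, and let $X_j=Y_j^\nu/(v_j^{k(\nu)})^{1/2}$. Then $Z_\nu=\sum_{ij}A_{ij}X_iX_j$, where $A$ has zero diagonal and, by Eq.~\ref{eq:gainbounds},
\[
|A_{ij}|\le\kappa^{5/2}\,\frac{b_i|s_i|}{\sqrt{v_i}}\,\frac{c_{ij}}{C_i}\,\frac{|e_j|}{\sqrt{v_j}}=O(1/N).
\]
Eq.~\ref{eq:demand} gives $pb_i/C_i\le1/(\delta H)$. Using Eqs.~\ref{eq:graph} and \ref{eq:b}, we obtain
\begin{align*}
p\|A\|_F^2&\le\frac{\kappa^5}{\delta H}\sum_{ij}w_i|s_i|\frac{c_{ij}}{C_i}\frac{|e_j|}{v_j}\le\frac{\kappa^5\rho^2N}{\delta H}+o(N),\\
\|A\|_\op&\le\kappa^{5/2}\rho\sqrt{\max_ib_i}+o(1)\le\frac{\sqrt2\,\kappa^{5/2}\rho}{H}+o(1).
\end{align*}
Take $\lambda=H/\sqrt\rho$, so that $\lambda\|A\|_\op\le1/4$ for large $N$. Let $Q$ be the same quadratic form in independent standard Gaussians. Diagonalize the symmetric part of $A$, whose trace is zero, and use $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le1/4$. This gives $\E\exp(\lambda Q)\le\exp(2\lambda^2\|A\|_F^2)$.

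For fixed $M$, choose $\psi$ with three bounded derivatives such that $\exp(\lambda\min(z,M))\le\psi(z)\le\exp(\lambda z)$. Replace the $X_j$ by Gaussians one at a time. The form is affine in each variable, with a coefficient that is independent of that variable and has third absolute moment $O(N^{-3/2})$. Hence $\E\psi(Z_\nu)=\E\psi(Q)+o(1)$, uniformly in $e,s,\nu$. As the patterns are independent,
\[
\E\exp\Big(\lambda\sum_\nu\min(Z_\nu,M)\Big)\le\exp\big(2\kappa^5H\rho N/\delta+o(N)\big).
\]
By Markov's inequality and Eq.~\ref{eq:count}, with high probability all pairs $e,s$ satisfy
\begin{equation}
\sum_\nu\min(Z_\nu,M)\le\big(2\kappa^5/\delta+2L+5\big)\rho^{3/2}N.\label{eq:bulk}
\end{equation}

\emph{Step 3: few terms are large.} Let $\eta>0$. We have $\E Z_\nu^2=O(1)$, so $Z_\nu>M$ has probability $O(M^{-2})$. The probability that some pair $e,s$ has more than $\eta N$ such terms is at most $9^N2^p\,[O(M^{-2})]^{\eta N}$. This tends to zero if $M$ is large enough, given $\eta$. It remains to choose $\eta$ and to bound $\sum_{\nu\in I}Z_\nu$ uniformly over all sets $I$ of at most $\eta N$ patterns.

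\emph{Step 4: removing the graph.} For such a set $I$, write
\[
\sum_{\nu\in I}Z_\nu=\sum_{i\ne j}\frac{c_{ij}}{C_i}G_{ij},\qquad G_{ij}=w_is_iu_{ij}e_j\sum_{\nu\in I}\frac{Y_i^\nu Y_j^\nu}{\sqrt{q_i^{k(\nu)}}}.
\]
Condition now on patterns with $\|Y\|_\op=O(\sqrt N)$. Splitting $I$ by category shows that $\|G\|_F^2=O(|I|\,\|Y\|_\op^4)=O(\eta N^3)$. Also $G_{ii}=O(\eta N)$. Apply Hoeffding's inequality to the $c_{ij}$, with a union bound over the at most $9^N2^p$ triples $(e,s,I)$. With high probability, all of them satisfy
\begin{equation}
\sum_{\nu\in I}Z_\nu\le\frac1N\sum_{i,j}G_{ij}+O(\sqrt\eta\,N)=\sum_iw_is_i\,(m_i\cdot Y_i)+O(\sqrt\eta\,N).\label{eq:head}
\end{equation}
Here $Y_i=(Y_i^\nu)_\nu$, and $m_i\in\mathbb R^p$ is supported on $I$, with $m_i^\nu=(q_i^{k(\nu)})^{-1/2}\langle u_{ij}e_jY_j^\nu\rangle_j$. The vector $m_i$ depends on $i$ only through $d_i$, which takes $O(1)$ values.

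\emph{Step 5: overlaps with few patterns.} Call a family $(y_i)$ of vectors in the unit ball of $\mathbb R^p$ admissible if they are supported on a common set of size at most $\eta N$ and $y_i$ depends only on $d_i$. Let $\Gamma$ be the supremum of $\av{w_i|s_i|\,|y_i\cdot Y_i|}$ over admissible families and over $s\in\{-1,0,1\}^N$ with $\|s\|\le\rho$. With $\theta=\rho^{-1/4}$,
\[
\Gamma\le\theta\rho+\sup_y\av{w_i\big(|y_i\cdot Y_i|-\theta\big)_+}.
\]
For a fixed family, $\E(y_i\cdot Y_i)^4\le\kappa v_i+\frac34\kappa v_i\le2\kappa v_i$. The last average therefore has mean at most $6\kappa\theta^{-3}$. Its terms are independent and subgaussian with parameter $O(1)$. It thus exceeds its mean by $\rho$ with probability at most $\exp(-c'N)$, where $c'>0$ does not depend on $\eta$.

The admissible families have an $\eta$-net of cardinality $\exp(O(\eta\ln(1/\eta))N)$. Since $\|Y\|_\op=O(\sqrt N)$, moving to the nearest point of the net changes the average by $O(\eta)$. For small enough $\eta$ we conclude that $\Gamma\le9\kappa\rho^{3/4}$ with high probability.

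By Eq.~\ref{eq:gainbounds}, with the supremum taken over unit vectors supported on $I$,
\[
|m_i|\le\sqrt\kappa\,\sup_y\av{u_{ij}|e_j|\,|y\cdot Y_j|}_j\le\kappa^{3/2}\Gamma.
\]
The vectors $m_i/(\kappa^{3/2}\Gamma)$ form an admissible family. The last sum in Eq.~\ref{eq:head} is therefore at most $\kappa^{3/2}\Gamma^2N\le81\kappa^{7/2}\rho^{3/2}N$.

Choose $\eta$ small enough for Step 5 and for the error term in Eq.~\ref{eq:head} to be at most $\rho^{3/2}N$. Then choose $M$ as in Step 3. Since $L\le2\ln(1/\rho)$, the lemma follows from Eqs.~\ref{eq:split}, \ref{eq:bulk} and \ref{eq:head}.
\end{proof}

\subsection{The stability of memories: proof of Theorem \ref{th:store}}

We follow the general plan of Koml\'os and Paturi \cite{KP}, which is to prove a contraction for all states near a pattern at once. Let $\sigma=\xi^\mu+e$ and $k=k(\mu)$. Define
\[
R_i^l(\sigma)=r_0^l+\frac1{C_i}\sum_jc_{ij}r_j^l\sigma_j,\qquad E_i=\frac1{C_i}\sum_jc_{ij}\frac{|e_j|}{v_j}.
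\]
Eq.~\ref{eq:rule} gives $h_i(\sigma)-U_i=(W(\sigma-a^1))_i-\sum_l\Theta_i^lR_i^l(\sigma)$. Inserting Eq.~\ref{eq:snr}, we get
\begin{equation}
h_i(\sigma)-U_i=\sqrt{q_i^k}\,\big(\xi_i^\mu-t_i^k+n_i^\mu\big)+(We)_i-\sum_l\Theta_i^l\big(R_i^l(\sigma)-\mathbf 1_{l=k}\big)+o(1).\label{eq:field}
\end{equation}
By (B) and Eq.~\ref{eq:sample},
\begin{equation}
\sum_l\big|R_i^l(\sigma)-\mathbf 1_{l=k}\big|\le\frac{\kappa E_i}{1+D}+o(1).\label{eq:readout}
\end{equation}

Call neuron $i$ \emph{safe} for $\mu$ if
\[
|n_i^\mu|\le|\xi_i^\mu-t_i^k|-\gamma\qquad\text{and}\qquad|O_i^l|\le\sqrt\kappa\,(1+D)\ \text{ for all }l.
\]
The first bound equals $\gamma$ in the rare state and $1-3\gamma$ in the common state. Eq.~\ref{eq:demand} implies $(1+\gamma)/\Sigma_i\ge(2+\delta)H_i/v_i+\Lambda$, and the choice $\gamma=\delta/30$ ensures that $(1-3\gamma)^2(2+\delta)\ge2(1+\gamma)$. With Eq.~\ref{eq:entropy}, and writing $\epsilon'=\exp(-\gamma^2\Lambda/3)=\epsilon/(200\kappa^2)$, we obtain
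\[
\exp\Big(-\frac{(1-3\gamma)^2}{2\Sigma_i}\Big)\le\kappa v_i\epsilon',\qquad \exp\Big(-\frac{\gamma^2}{2\Sigma_i}\Big)\le\epsilon'.
\]
The rare state has probability at most $2\kappa v_i$. By Hoeffding's inequality, the neurons that are in it have norm at most $6\kappa+o(1)$ in every pattern.

Apply Lemma~\ref{lem:noise} to $n_i^\mu$, conditionally on the graph and on $\xi^\mu$. The neurons that violate the first condition have norm at most $18\kappa\epsilon'+\beta+o(1)$. The failure probability is $O_\beta(N^{-2})$, so this holds for all $p$ patterns at once.

By Eqs.~\ref{eq:gainbounds}, \ref{eq:variance} and \ref{eq:sample}, the variable $O_i^l/(\sqrt\kappa(1+D))$ has variance at most $\Sigma_i+o(1)$. Lemma~\ref{lem:noise} with $\tau_i=1$ shows that the neurons that violate the second condition have norm at most $K(6\kappa\epsilon'+\beta)$. Since $24\kappa^2\epsilon'<\epsilon/4$, we can choose $\beta$ so that, with high probability, the unsafe neurons have norm at most $\epsilon/4$ for every $\mu$.

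For a safe neuron, the first term in Eq.~\ref{eq:field} has the correct sign and modulus at least $\gamma/\sqrt\kappa$. Moreover $|\Theta_i^l|\le2\sqrt\kappa(1+D)$. By Eq.~\ref{eq:readout}, for large $N$ a safe neuron can be wrong in $T\sigma$ only if it belongs to
\[
P(e)=\Big\{i:\ |(We)_i|+2\kappa^{3/2}E_i\ge\frac{\gamma}{2\sqrt\kappa}\Big\}.
\]

Fix $\rho\le\rho_0$. We claim that, with high probability, $\|e\|\le\rho$ implies $\|P(e)\|\le\delta\rho/2$. Otherwise $P(e)$ has a subset with norm between $\delta\rho/2$ and $\rho$, because each neuron has norm $O(1/N)$. Let $s_i=\pm1$ be the sign of $(We)_i$ on this subset, and $s_i=0$ elsewhere. Eq.~\ref{eq:graph} gives $\av{w_i|s_i|E_i}\le\rho^2+o(1)$. With Lemma~\ref{lem:errors},
\[
\frac{\gamma\delta\rho}{4\sqrt\kappa}\le c\,\kappa^5\delta^{-1}\rho^{3/2}\ln(1/\rho)+2\kappa^{3/2}\rho^2+o(1).
\]
This is false for all $\rho\le\rho_0$ if $\rho_0(\kappa,\delta)$ is small enough, which proves the claim.

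Apply the claim to the finitely many values $\rho=2^{-n}\rho_0\ge\epsilon$. Given $e$, take the smallest of them that is at least $\max(\|e\|,\epsilon)$. Then
\[
\|T\sigma-\xi^\mu\|\le\delta\max(\|e\|,\epsilon)+\epsilon/4\le\delta\|e\|+\epsilon.
\]
The right side is at most $\rho_0$, so the bound can be iterated. \qed

\subsection{Arbitrary weights: proof of Theorem \ref{th:limit}}

We show that each neuron has the stated property with probability $1-o(1)$, uniformly in $i$. Markov's inequality then bounds the number of exceptions.

Fix $i$, and write $v=v_i$ and $\ell=\ln(1/v)$. Condition on its set of inputs, which has $C_i+o(N)$ elements, and on its states $(\xi_i^\mu)_\mu$. Call a pattern rare or common according to the state of neuron $i$. Category $k$ has $n_k=\pi_kp\min(a_i^k,1-a_i^k)+o(N)$ rare patterns, and their total number $n$ satisfies
\[
pv-o(N)\le n\le2pv+o(N).
\]
Since $c_{ii}=0$, the inputs in the patterns of category $k$, rare or common, are independent samples from one product law $P_k$.

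Let $J_j$ be arbitrary incoming weights. By a perturbation that changes no output, we may assume that no weight is zero and that no input gives a field equal to the threshold. Let $\Omega_k$ be the halfspace of inputs for which the neuron takes the rare state of category $k$. All the events of high probability used below are independent of the choice of weights.

\emph{Proof of Eq.~\ref{eq:lowb}.} Apply (T3) separately to the rare patterns of category $k$ and to its common patterns, of which there are at least $n_k-o(N)$. The number of errors in this category is at least
\[
n_k\big(1-P_k(\Omega_k)\big)+n_kP_k(\Omega_k)-c\sqrt{C_in_k}-o(N).
\]
Summing over $k$ gives $\epsilon_ipv\ge pv-c\sqrt{\kappa C_ipv}-o(N)$. If $\epsilon_i\le1/2$, this implies $c\kappa C_i\ge pv$. If $\epsilon_i>1/2$, there is nothing to prove.

\emph{Proof of Eq.~\ref{eq:lowa}.} In this proof $\gamma=\delta/6$. By Eq.~\ref{eq:entropy}, enlarging $\Lambda'$ makes the inequality trivial unless $v$ is smaller than a constant $v_0(\kappa,\delta)$ of our choice. We may also assume $\epsilon_i\le1$ and $C_i\le2pH_i\le3pv\ell$.

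\emph{Step 1: the halfspaces have small probability.} The set $\Omega_k$ contains at most $n_k+\epsilon_ipv\le4pv$ patterns of category $k$. Applying (T3) with $d=\lceil4pv\ell\rceil$ and $m=\pi_kp$ gives
\begin{equation}
P_k(\Omega_k)\le c\kappa v\ell^2.\label{eq:small}
\end{equation}
Put $\omega=\sqrt{(2-\gamma)\ell}$, and let $2\tau$ be the probability that a standard Gaussian exceeds $\omega$. Then $\tau\ge cv^{1-\gamma/2}/\sqrt\ell$. If $v_0$ is small, Eq.~\ref{eq:small} therefore gives $P_k(\Omega_k)<\gamma\tau$.

\emph{Step 2: the largest weights do not help.} We split the weights into a head and a tail, as is usual in the study of threshold functions \cite{Servedio}. The head consists of the $L$ weights of largest modulus, where $L=L(\kappa,\zeta,\delta)$ is chosen below. Write
\[
\Omega_k=\{A_k+B_k>0\},\qquad B_k(x)=\pm\sum_{j\in\text{tail}}J_j(x_j-a_j^k),
\]
where $A_k$ is an affine function of the head inputs. Let $\varsigma_k^2$ be the variance of $B_k$ under $P_k$. We claim that
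\begin{equation}
P_k(A_k\ge-\omega\varsigma_k)\le\gamma.\label{eq:claim}
\end{equation}
Suppose not, and let $J^*$ be the smallest modulus in the head.

If $J^*\le\tau\varsigma_k$, then (T4) gives $P_k(B_k>\omega\varsigma_k)\ge\tau$. Since $A_k$ and $B_k$ are independent, $P_k(\Omega_k)\ge\gamma\tau$.

If $J^*>\tau\varsigma_k$, then (T5) gives $P_k(-\omega\varsigma_k\le A_k\le2\varsigma_k)\le c(\omega+2)/(\tau\sqrt{\zeta L})$, which is at most $\gamma/2$ for large $L$. Thus $P_k(A_k>2\varsigma_k)\ge\gamma/2$. By Chebyshev's inequality $P_k(B_k\ge-2\varsigma_k)\ge3/4$, so $P_k(\Omega_k)\ge3\gamma/8\ge\gamma\tau$.

Both cases contradict Step 1, and Eq.~\ref{eq:claim} follows.

\emph{Step 3: rare patterns need large fields.} There are at most $N^L2^{2^L}$ events that depend on only $L$ inputs. By Hoeffding's inequality and Eq.~\ref{eq:claim}, at most $\gamma n+o(N)$ rare patterns have $A_k\ge-\omega\varsigma_k$, where $k$ is the category of the pattern. Every other rare pattern on which the neuron is correct has $B_k>\omega\varsigma_k$. Define
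\[
y_k=\varsigma_k^{-2}\sum_{\mu\text{ rare},\ k(\mu)=k}B_k(\xi^\mu)^2,\qquad y=\sum_ky_k.
\]
Then
\begin{equation}
y\ge\omega^2(1-\gamma-\epsilon_i)pv-o(N)\ge(2-3\gamma-2\epsilon_i)\,pv\ell-o(N).\label{eq:ylow}
\end{equation}

\emph{Step 4: the categories share the same synapses.} We now bound $y$ from above, and may assume $y>0$. Let $X$ be the matrix with entries $X_j^\mu=Y_j^\mu/(v_j^{k(\mu)})^{1/2}$, for rare patterns $\mu$ and inputs $j$. For each $k$, choose a unit vector $z^k$, supported on the rare patterns of category $k$, such that
\[
\sum_{j\in\text{tail}}J_j\sqrt{v_j^k}\;g_j^k=\varsigma_k\sqrt{y_k},\qquad\text{where } g_j^k=\sum_\mu z_\mu^kX_j^\mu.
\]
Put $V_j=\sum_ky_kv_j^k/\varsigma_k^2$ and $\theta_j^k=(y_kv_j^k/(\varsigma_k^2V_j))^{1/2}$. Then
\[
\sum_k(\theta_j^k)^2=1,\qquad \sum_{j\in\text{tail}}J_j^2V_j=y,\qquad \sum_{j\in\text{tail}}J_j\sqrt{V_j}\sum_k\theta_j^kg_j^k=y.
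\]
The Cauchy--Schwarz inequality gives $y\le\sum_j(\sum_k\theta_j^kg_j^k)^2$, where the sum may run over all inputs.

Choose $\beta>0$ with $(1+\kappa\beta)^2(1+\beta)\le1+\gamma$. Divide the inputs into blocks within which each ratio $v_j^k/v_j$ varies by a factor of at most $1+\beta$. By (A), the number of blocks can be bounded in terms of $\kappa$ and $\delta$. The blocks do not depend on the weights, and within a block each $\theta_j^k$ varies by at most $\beta$.

Let $X_{\mathcal B}$ be the restriction of $X$ to a block $\mathcal B$, and let $j_0\in\mathcal B$. The $z^k$ have disjoint supports, so $\sum_k\theta_{j_0}^kz^k$ is a unit vector. Comparing $\theta_j^k$ with $\theta_{j_0}^k$, we find
\[
\sum_{j\in\mathcal B}\Big(\sum_k\theta_j^kg_j^k\Big)^2\le(1+K\beta)^2\|X_{\mathcal B}\|_\op^2.
\]
By (T1), $\|X_{\mathcal B}\|_\op^2\le(1+\beta)|\mathcal B|+(1+1/\beta)n+o(N)$. Summing over the blocks gives
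\[
y\le(1+\gamma)C_i+\Lambda''(\kappa,\delta)\,pv.
\]
We combine this with Eq.~\ref{eq:ylow} and $\gamma C_i\le3\gamma pv\ell$ to obtain
\[
C_i\ge(2-\delta-2\epsilon_i)\,pv\ell-\Lambda''pv-o(N).
\]
Finally, $|H_i-v\ell|\le(2+\ln\kappa)v$ by Eq.~\ref{eq:entropy}. Eq.~\ref{eq:lowa} follows for a suitable $\Lambda'$. \qed

\subsection{Uniform connectivity: proof of Theorem \ref{th:uniform}}

Put $\ell=\ln(1/a)$. Here $o(1)$ refers to $N\to\infty$ followed by $a\to0$. Take $\epsilon_0=\rho_0(1,\delta/20)/8$. Since $\E(\phi-t)_+\ge1-t$, we have $t\ge1-\epsilon\ge1/2$.

(i) The thinned patterns $\tilde\xi^\mu$ follow the model with $K=\kappa=1$. In this part, all statistics and norms refer to them. As $\E\min(\phi,t)=1-\epsilon$,
\[
S=(1-\epsilon+o(1))a,\qquad H=(1-\epsilon+o(1))a\ell,\qquad v_i\le ta,\qquad H_i\le(1+o(1))ta\ell.
\]
Hence $b_i\le7t$ for small $a$. Apply Theorem~\ref{th:store} with $\delta/20$ and $\delta\epsilon/10$ in place of $\delta$ and $\epsilon$. The right side of Eq.~\ref{eq:demand} is at most $(2+7\delta/20+o(1))\,pta\ell$, which is less than $2pta\ell/(1-\delta)\le C$.

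By Hoeffding's inequality, thinning removes $(\epsilon+o(1))aN$ active neurons from every pattern. All of them have $v_i=ta(1-ta)$, so $\|\xi^\mu-\tilde\xi^\mu\|\le8\epsilon\le\rho_0$. For $n\ge1$, Theorem~\ref{th:store} now gives
\[
\|T^n\xi^\mu-\tilde\xi^\mu\|\le\frac{8\delta\epsilon}{20}+\frac{2\delta\epsilon}{10}=\frac35\delta\epsilon.
\]
This is a Hamming distance of at most $\frac35\delta\epsilon aN$. Adding the neurons removed by thinning proves (i).

(ii) Apply Theorem~\ref{th:limit} to the original patterns, with a parameter $\delta'$. Uniformly over neurons with $a_i/a$ in a compact subset of $(0,\infty)$, we have $v_i=(1+o(1))a_i$ and $H_i=(1+o(1))a_i\ell$. Since $C/p\le2ta\ell/(1+\delta)$, Eq.~\ref{eq:lowa} gives, for all but $o(N)$ of these neurons,
\[
\frac{\epsilon_iv_i}{a}\ge\Big(1-\frac{\delta'}2\Big)\frac{a_i}{a}-\frac t{1+\delta}-o(1).
\]
Take positive parts, average over neurons, and let the compact set grow. The mean number of errors per pattern, divided by $aN$, is then at least
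\[
\E\Big(\phi-\frac t{1+\delta}\Big)_+-\frac{\delta'}2-o(1).
\]
The expectation is strictly larger than $\epsilon$, because $\phi>t$ with positive probability. Choosing $\delta'$ small, and then $a$ small, proves (ii). \qed

\end{document}
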